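# Stable sampling of bandlimited functions on an interval and Fourier extensions near the Nyquist rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** On the real line, bandlimited functions can be recovered stably from equispaced samples at any rate above two per wavelength. On an interval this fails near the endpoints when high accuracy is required. We determine which point sets in $[-1,1]$ allow stable recovery, in the uniform norm and to a tolerance $\varepsilon$, of the bounded functions of bandwidth $W$.

The answer involves one explicit density, of total mass $n$, which interpolates between the Nyquist and Chebyshev densities. For small $\varepsilon$ and large $n$, the condition number is bounded if and only if the points contain a separated subset that exceeds this density by a fixed factor, uniformly in $W$ and $\varepsilon$. If $n$ is an integer and $\varepsilon\le1/e$, then $n$ explicit nodes give error $O(\varepsilon)$ with a logarithmic Lebesgue constant. No $n$ linear measurements improve this error by more than an absolute factor.

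For an equispaced grid with $2/b$ points per wavelength, $b<1$ fixed, the number of additional samples needed for stability is $\frac4{\pi^2}\operatorname{artanh}(b)\log(1/\varepsilon)$ to leading order, as $\varepsilon\to0$ on grids of size much larger than $\log(1/\varepsilon)$. Hence no choice of extension length stabilises equispaced Fourier extensions at a fixed resolution, uniformly in $\varepsilon$. With $O(\log(1/\varepsilon))$ additional samples, extensions of vanishing length stably attain every resolution constant above 2.

## 1. Introduction

Equispaced samples are an ideal description of an oscillatory periodic function. Two points per wavelength suffice, noise is barely amplified, and the FFT does the work. Without periodicity these advantages are hard to keep together. Polynomial interpolation in Chebyshev points is stable but needs $\pi$ points per wavelength, while equispaced points bring the Runge phenomenon.

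Fourier extension (FE) approximates a function on $[-1,1]$ by a Fourier series on a larger interval $[-T,T]$. Adcock and Huybrechs [1] showed that the number of degrees of freedom per wavelength tends to 2 as $T\to1$. This was one motivation for the fast algorithms of Matthysen and Huybrechs [17], which apply to general $T$.

The difficulty lies in the samples. For equispaced data, experiments by Adcock and Ruan [2] indicate that resolution is paid for with conditioning. They asked whether optimal resolution can be reached by letting $T$ vary with the number of samples, and the question is restated in [17, §2.3]. Behind it is a more basic one: which point sets in an interval allow oscillatory functions to be recovered stably, to a given accuracy, by any method at all?

On the whole line the answer is Beurling's density theorem [6]. In this paper we prove its counterpart for an interval. The constant Nyquist density $W/\pi$ is replaced by

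$$\rho(t)=\frac W\pi\sqrt{\frac{a^2-t^2}{1-t^2}},$$

where $a>1$ is determined by the tolerance. This is the WKB density of the zeros of a prolate spheroidal wave function. Our proofs use only potential theory, which makes them uniform in the bandwidth and the tolerance.

We treat two situations in detail. At the critical density, the quantiles of $\rho$ give an interpolation formula that is optimal up to an absolute factor and has a logarithmic Lebesgue constant (Theorem 1, for tolerances at most $1/e$). For arbitrary nodes, exceeding the density $\rho$ is necessary and sufficient for a bounded condition number, once the tolerance is small and the total mass is large (Theorems 2 and 3).

An equispaced grid falls short of $\rho$ only near the endpoints. Computing the shortfall gives the sharp number of points that must be added (Theorem 4), and this answers the question on the extension length (Theorem 5).

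### 1.1. Overview of the paper

The recovery problem and earlier results are described in §2. In §3 we study the density $\rho$ and discretise it. The sampling theorems are proved in §4 and applied to equispaced data and Fourier extensions in §5.

## 2. Sampling on an interval

### 2.1. Problem formulation

Let $B_W$ be the space of entire functions of exponential type at most $W$ that are bounded on $\mathbb R$. It contains $e^{i\omega x}$ for $|\omega|\le W$. We write $\|f\|_Y=\sup_Y|f|$ and $\|f\|=\|f\|_{[-1,1]}$. Every $f\in B_W$ satisfies $|f(z)|\le\|f\|_{\mathbb R}e^{W|\operatorname{Im}z|}$.

Throughout, the tolerance is $\varepsilon=e^{-L}$ with $L>0$. The constants $c,C>0$, and those implied by $\asymp$, are absolute unless stated otherwise.

For a finite set $X\subset[-1,1]$, the *condition number* $\kappa(X)$ is the least $\kappa$ such that

$$\|f\|\le\kappa\big(\|f\|_X+\varepsilon\|f\|_{\mathbb R}\big),\qquad f\in B_W.\tag{2.1}$$

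It describes the best possible recovery method. Suppose that a map $\mathcal R$, linear or not, satisfies

$$\|f-\mathcal R(f|_X+e)\|\le\kappa\big(\|e\|_X+\varepsilon\|f\|_{\mathbb R}\big)\tag{2.2}$$

for all $f\in B_W$ and all noise vectors $e$. Then $\mathcal R(0)=0$, and the choice $e=-f|_X$ gives $\kappa\ge\kappa(X)$. Conversely, given data $y$, minimising $\|g-y\|_X+\varepsilon\|g\|_{\mathbb R}$ over $g\in B_W$ achieves (2.2) with $\kappa=2\kappa(X)$.

Note that $\kappa(X)\le1/\varepsilon$ for every $X$, so only smaller values carry information.

### 2.2. Resolution and stability

**Resolution.** The number of degrees of freedom of bandlimited functions on an interval is classical in $L^2$. For fixed $\varepsilon$ it is $2W/\pi+(2/\pi^2+o(1))L\log W$, by Landau and Widom [15]. Elliptic integrals like those below occur in the eigenvalue asymptotics of Slepian [22] and of Bonami and Karoui [7].

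Melkman [18] showed that interpolation at suitable nodes is optimal for such classes. Prolate nodes were developed into numerical tools by Xiao, Rokhlin and Yarvin [24]. Mapped polynomials [13] are another route towards two points per wavelength. What Theorem 1 adds is explicit nodes with a proved Lebesgue constant, together with matching error bounds that are uniform in both parameters.

**Stability.** The density theorems of Beurling [6] and Landau [14] have analogues for trigonometric polynomials [20] and for weighted spaces of entire functions [16]. In those settings the samples control the whole function. In (2.1) the function is not observed outside the interval, where it may be $1/\varepsilon$ times larger.

For equispaced data, stable exponential convergence is impossible [21], although it is possible down to a fixed tolerance [3]. Sharp rates for recovery from equispaced samples on both sides of the evaluation point are given in [12]. Herremans and Huybrechs [11] study random sampling for regularised approximation, including Fourier extension.

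Adding a few points near the boundary is an established remedy in quadrature [4] and in finite differences [10]. We are not aware of an earlier characterisation of (2.1), or of a sharp count of the points to be added.

## 3. The prolate density and its discrete variants

### 3.1. The density

Define $a>1$ by

$$L=W\int_1^a\sqrt{\frac{a^2-t^2}{t^2-1}}\,dt .$$

On $S=[-1,1]\cup\{t\in\mathbb R:|t|\ge a\}$ put

$$d\mu=\rho(t)\,dt,\qquad\rho(t)=\frac W\pi\sqrt{\frac{a^2-t^2}{1-t^2}},\qquad n=n(W,\varepsilon)=\mu[-1,1].$$

The *$\mu$-distance* of two points in a component of $S$ is the mass between them. Since $1\le(a+t)/(1+t)\le(a+1)/2$ for $t\ge1$,

$$\frac\pi2W(a-1)\le L\le\frac\pi2W(a-1)\sqrt{\frac{a+1}2}.\tag{3.1}$$

With $\mathrm E$ the complete elliptic integral of the second kind, $n=(2Wa/\pi)\mathrm E(1/a)\le Wa$. The expansion of $\mathrm E$ at 1 gives

$$n=\frac{2W}\pi+\frac2{\pi^2}L\log\frac WL+O(L),\qquad1\le L\le W.$$

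In the opposite limit $a\to\infty$, the density $\rho/n$ tends to the Chebyshev density.

**Lemma 1.** *If $J'\subset J$ are bounded intervals in one component of $S$, then*

$$c\Big(\frac{|J'|}{|J|}\Big)^{3/2}\le\frac{\mu(J')}{\mu(J)}\le C\Big(\frac{|J'|}{|J|}\Big)^{1/2}.$$

*Proof.* Let $s(t)$ be the distance from $t$ to the nearest endpoint of its component. On each component $\rho$ is a function of $s$, and

$$s\,|\rho'/\rho|\le\tfrac12.\tag{3.2}$$

Indeed, the left side is at most $t/(1+t)$ for $0\le t<1$. For $t>a$ it equals $t(a^2-1)/((t+a)(t^2-1))$, which is at most $a^2/(t(t+a))$.

Let $s_J=\max_Js\ge|J|/2$, and let $\rho_J$ be the corresponding value of $\rho$. By (3.2), on $J$ the ratio $\rho/\rho_J$ lies between $(s/s_J)^{1/2}$ and $(s/s_J)^{-1/2}$. Integration gives

$$\tfrac23|J|\rho_J\le\mu(J)\le2|J|\rho_J.\tag{3.3}$$

Finally $1\le s_J/s_{J'}\le1+|J|/s_{J'}\le3|J|/|J'|$. The lemma follows from (3.2) and (3.3). ∎

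### 3.2. A Bernstein inequality

In the upper half-plane let

$$\varphi(z)=W\int_0^z\sqrt{\frac{t^2-a^2}{t^2-1}}\,dt,$$

with the root tending to 1 at infinity. Put $u=\operatorname{Im}\varphi$, and extend it by $u(\bar z)=u(z)$.

The derivative $\varphi'$ equals $\pi\rho$ on $S$ and is imaginary in the two gaps. Hence

$$\Delta u=2\pi\mu,\qquad u=0\ \text{ on }[-1,1],\qquad u=L\ \text{ on }S\setminus[-1,1].$$

In the upper half-plane $u-W\operatorname{Im}z$ is bounded and harmonic, with boundary values in $[0,L]$. Therefore

$$W|\operatorname{Im}z|\le u(z)\le W|\operatorname{Im}z|+L.\tag{3.4}$$

Call $f\in B_W$ *normalised* if it is real on $\mathbb R$, $\|f\|=1$ and $\|f\|_{\mathbb R}\le\cosh L$.

To prove (2.1) with some $\kappa\ge2$, it suffices to consider normalised functions. Indeed, scale $f$ so that it takes the value $1=\|f\|$ in $[-1,1]$, and replace it by $(f(z)+\overline{f(\bar z)})/2$. The new function is either normalised or has $\varepsilon\|f\|_{\mathbb R}\ge1/2$.

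**Lemma 2.** *A normalised $f$ satisfies $|f|\le e^u$ on $\mathbb C$, and*

$$|\arccos f(x)-\arccos f(y)|\le\pi\mu[x,y],\qquad-1\le x\le y\le1.$$

*Proof.* We follow Baran's argument for polynomials [5]. Let $h=\log|f+\sqrt{f^2-1}|\ge0$ be the Green function of $\mathbb C\setminus[-1,1]$ composed with $f$. It is subharmonic, vanishes on $[-1,1]$, and is at most $L$ on $\mathbb R$.

Thus $h-u$ is subharmonic off $S$, nonpositive on $S$, and bounded above by (3.4). The extended maximum principle gives $\log|f|\le h\le u$.

At points of $(-1,1)$ where $|f|<1$, comparison of normal derivatives gives $|f'|/\sqrt{1-f^2}\le\pi\rho$. Integrating proves the second claim. ∎

In particular, if every point of $[-1,1]$ is within $\mu$-distance $\theta/2$ of $X$, with $\theta<1$, then $\kappa(X)\le\max\{2,1/\cos(\pi\theta/2)\}$.

### 3.3. Discretisation

In this subsection $n$ is a positive integer. Define quantiles $y_\tau\in[-1,1]$ and $t_\tau\ge a$ by $\mu[-1,y_\tau]=\tau$ and $\mu[a,t_\tau]=\tau$. The *critical nodes* are

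$$x_k=y_{k-1/2},\qquad k=1,\dots,n.$$

With positive constants $c_G,c_F$ to be fixed, let

$$G(z)=c_G\prod_{k=1}^n(z-x_k)\prod_{j\ge1}\Big(1-\frac{z^2}{t_{j-1/2}^2}\Big),\qquad F(z)=c_F\prod_{k=1}^n(z-x_k)\prod_{j\ge0}\Big(1-\frac{z^2}{t_j^2}\Big).$$

The *cell* $I_\zeta$ of a zero $\zeta$ consists of the points of its component within $\mu$-distance $1/2$ of $\zeta$. Its length is $\ell_\zeta$. For either function the cells tile $S$. All have mass 1, except that the cells of the zeros $\pm a$ of $F$ have mass $1/2$. Put

$$\omega(z)=\min\Big\{1,\ \min_\zeta\frac{|z-\zeta|}{\ell_\zeta}\Big\},\qquad w(z)=\sqrt{(|z-a|+\ell_a)(|z+a|+\ell_a)}.$$

A subscript on $\omega$ indicates which zeros are used.

**Lemma 3.** *The constants can be chosen so that $|G|\asymp e^u\omega_G$ on $\mathbb C$. If $L\ge1$, then also $\ell_a\le6(a-1)$ and $|F|\asymp e^uw\,\omega_F$ on $\mathbb C$.*

*Proof.* We use the standard atomisation of a logarithmic potential, as in [16, 23], and check that its constants are uniform.

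*Geometry of the cells.* If $L\ge1$, then $W(a-1)\ge1/2$. This follows from (3.1) when $a\le2$, and from $Wa\ge n\ge1$ when $a\ge2$. Since $\rho(t)\ge W/(\pi\sqrt2)$ for $t\ge a+(a-1)$, we get $\ell_a\le6(a-1)$.

By Lemma 1, every zero $\zeta\ne\pm a$ is at distance at least $c\ell_\zeta$ from both ends of its cell. So every zero, including $\pm a$, is at distance at least $c\ell_\zeta$ from all other cells. The discs $|z-\zeta|<c\ell_\zeta/2$ are therefore disjoint.

Next,

$$\sum_\zeta\Big(\frac{\ell_\zeta}{\ell_\zeta+|z-\zeta|}\Big)^2\le C,\qquad z\in\mathbb C.\tag{3.5}$$

To see this, fix a component and replace $z$ by its nearest point $x$ in that component. Suppose $I_\zeta$ is $j\ge1$ cells away from the cell of $x$. The convex hull of $x$ and $I_\zeta$ has mass at least $j/2$ and length at most $\ell_\zeta+|x-\zeta|$. By Lemma 1 the corresponding term is $O(j^{-4/3})$, which is summable.

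*The error of one cell.* Let

$$e_\zeta(z)=\int_{I_\zeta}\log\Big|\frac{z-\zeta}{z-t}\Big|\,d\mu(t).$$

If $|z-\zeta|\le2\ell_\zeta$, the upper bound of Lemma 1 gives

$$e_\zeta(z)=\mu(I_\zeta)\log\frac{|z-\zeta|}{\ell_\zeta}+O(1).$$

By (3.5), for each $z$ this case occurs for boundedly many $\zeta$.

For the other zeros we use

$$\Big|\int_{I_\zeta}(t-\zeta)\,d\mu\Big|\le\frac{C\ell_\zeta^2}{\ell_\zeta+s(\zeta)}.$$

This is trivial if $s(\zeta)\le2\ell_\zeta$. Otherwise (3.2) gives $\rho=\rho(\zeta)(1+O(\ell_\zeta/s(\zeta)))$ on the cell, and the bound follows because $\zeta$ bisects its mass.

For $|z-\zeta|>2\ell_\zeta$, Taylor expansion of the logarithm now yields

$$|e_\zeta(z)|\le C\frac{\ell_\zeta^2}{|z-\zeta|^2}+C\frac{\ell_\zeta^2}{(\ell_\zeta+s(\zeta))^2}.$$

These terms have a bounded sum, by (3.5) at $z$, $\pm1$ and $\pm a$.

*Summation.* Put $v=u+\sum e_\zeta$ for $G$, and $v=u+\sum e_\zeta+\frac12\log|z^2-a^2|$ for $F$. The estimates above show that $e^v\asymp e^u\omega_G$ and $e^v\asymp e^uw\,\omega_F$, respectively.

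In both cases $\Delta v=2\pi\sum\delta_\zeta$. Hence $e^v$ is the modulus of an entire function with the prescribed zeros. This function has exponential type by (3.4), and its modulus is even. By Hadamard's theorem it is a constant multiple of the stated product. ∎

The function $G$ plays the role of a Chebyshev polynomial.

**Lemma 4.** *Let $J\subset[-1,1]$ be a union of $k$ consecutive cells, and let $p_J$ be the monic polynomial whose zeros are the $k$ nodes in $J$. If $\deg q\le k$, then $g=Gq/p_J$ lies in $B_W$ and*

$$|g(t)|\le Ce^{u(t)}\|g\|_J,\qquad t\in\mathbb R\setminus J.$$

*Proof.* Membership in $B_W$ follows from Lemma 3 and (3.4).

Let $l_j$ be the Lagrange polynomials for the $k+1$ cell endpoints $y_j$ in $J$. Both $p_J(y_j)$ and $l_j(t)$ alternate in sign with $j$. Therefore

$$|q(t)|\le\max_j\Big|\frac{q(y_j)}{p_J(y_j)}\Big|\sum_j|p_J(y_j)l_j(t)|=\max_j\Big|\frac{g(y_j)}{G(y_j)}\Big|\,|p_J(t)|.$$

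By Lemma 3, $|G(y_j)|\ge c$ and $|G(t)|\le Ce^{u(t)}$. ∎

If $n\ge1$ is not an integer, we construct $G$ after multiplying both $W$ and $L$ by $\lfloor n\rfloor/n$. This leaves $a$ unchanged and lowers the mass of any subinterval of $[-1,1]$ by less than 1. The resulting functions still lie in $B_W$, and still $e^u\le1/\varepsilon$ on $\mathbb R$. We call this *rounding*.

## 4. Sampling theorems

### 4.1. Interpolation at the critical density

For fixed $W$, every integer $n>2W/\pi$ equals $n(W,\varepsilon)$ for exactly one $\varepsilon$. Define the interpolant

$$\mathcal If(x)=\sum_{k=1}^nf(x_k)\Lambda_k(x),\qquad\Lambda_k(x)=\frac{F(x)}{F'(x_k)(x-x_k)}.$$

**Theorem 1.** *Let $W>0$ and $\varepsilon\le1/e$ be such that $n=n(W,\varepsilon)$ is an integer.*

1. *For all $f\in B_W$, $\ \|f-\mathcal If\|\le C\varepsilon\|f\|_{\mathbb R}$.*
2. *On $[-1,1]$, $\ \sum_k|\Lambda_k|\le C\log(n+1)$.*
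3. *Any $n$ linear functionals on $B_W$ annihilate some $f$ with $\|f\|_{\mathbb R}=1$ and $\|f\|\ge c\varepsilon$.*

The functionals in part 3 cannot distinguish $f$ from $-f$. So every method based on them has worst-case error at least $c\varepsilon$, even without noise.

*Proof.* By Lemma 3, $|F'(\zeta)|\asymp e^{u(\zeta)}w(\zeta)/\ell_\zeta$ at each zero, and $w(x)\asymp\sqrt{a^2-x^2}$ on $[-1,1]$.

(1) On the circles $|z|=t_{j+1/2}$ we have $\omega_F\ge c$. By (3.4), $f/F=O(1/|z|)$ there. The residue theorem gives

$$f(x)-\mathcal If(x)=F(x)\sum_{\zeta=\pm t_j}\frac{f(\zeta)}{F'(\zeta)(x-\zeta)}.$$

Let $|x|\le1$. For these zeros and $t\in I_\zeta$ we have $w(\zeta)\ge c\sqrt{t^2-a^2}$ and $|x-\zeta|\ge c|x-t|$. Hence

$$|f(x)-\mathcal If(x)|\le C\varepsilon\|f\|_{\mathbb R}\int_{|t|>a}\frac{\sqrt{a^2-x^2}}{\sqrt{t^2-a^2}\,|t-x|}\,dt .$$

The integral equals $\pi$.

(2) Write $\ell_k=\ell_{x_k}$. On $[-1,1]$ we have $w(x)/w(x_k)\le C(1+|x-x_k|/(1-|x_k|))$, and $1-|x_k|\ge c\ell_k$. Therefore

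$$|\Lambda_k(x)|\le\frac{C\ell_k}{\ell_k+|x-x_k|}+\frac{C\ell_k}{\ell_k+1-|x_k|}.$$

Lemma 1 gives $\ell_k\ge cn^{-2}$, so

$$\sum_k\frac{\ell_k}{\ell_k+|x-x_k|}\le C\int_{-1}^1\frac{dt}{n^{-2}+|x-t|}\le C\log(n+1).$$

The same bound at $x=\pm1$ controls the sum of the second terms.

(3) Lemma 4 with $J=[-1,1]$ provides a subspace of $B_W$ of dimension $n+1$ on which $\|g\|_{\mathbb R}\le C\|g\|/\varepsilon$. The functionals have a nonzero common null vector in it. ∎

**Remark 1.** Since $1\in B_W$, we have $\mathcal I1=1+O(\varepsilon)$. For $\varepsilon$ below an absolute constant, parts 1 and 2 therefore also hold for $\mathcal If/\mathcal I1$. This is the barycentric rational interpolant with weights $1/F'(x_k)$. Once the weights are known, no infinite product is needed.

### 4.2. Arbitrary nodes

We first show that no subinterval can be substantially undersampled.

**Theorem 2.** *If $\kappa(X)\le\kappa$ with $2\le\kappa\le1/(2\varepsilon)$, then every interval $I\subset[-1,1]$ satisfies*

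$$\#(X\cap I)\ge\mu(I)-C\log\kappa\,\log\Big(2+\frac{\mu(I)}{\log\kappa}\Big).$$

*Proof.* Let $\lambda=\lceil\log\kappa\rceil$. We may assume $\mu(I)\ge4\lambda+5$, and we round if necessary.

Take the cells contained in $I$ and discard $\lambda$ of them at each end. The rest form an interval $J$ of $k\ge\mu(I)-2\lambda-3$ cells. By Lemma 1, $J$ is at distance at least $c(\lambda/\mu(I))^2|I|$ from the endpoints $\alpha<\gamma$ of $I$. Hence

$$\psi(t)=\frac{t-\alpha}{\gamma-t}\tag{4.1}$$

maps $J$ into $[2^{-p},2^p]$ for an integer $1\le p\le C\log(2+\mu(I)/\lambda)$. It maps $\mathbb R\setminus I$ into $[-\infty,0]$.

For an integer $\nu\ge1$, consider the rational function of Newman's type [19]

$$R=\prod_{|j|\le p}\Big(\frac{\psi+2^j}{\psi-2^j}\Big)^\nu .$$

It has degree $r=\nu(2p+1)$, and $|R|\le1$ on $\mathbb R\setminus I$. On $J$ every factor has modulus at least 1 and one has modulus at least $3^\nu$, so $|R|\ge3^\nu$.

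Suppose that $\#(X\cap I)+r\le k$. Let $q$ be the denominator of $R$ times $\prod_{x\in X\cap I}(z-x)$. Put $g=Gq/p_J$ and $f=gR$. Then $f$ is a nonzero element of $B_W$ that vanishes on $X\cap I$. For real $t\notin I$, Lemma 4 gives

$$|f(t)|\le|g(t)|\le Ce^{u(t)}\|g\|_J\le C3^{-\nu}e^{u(t)}\|f\|.$$

Inserting $f$ in (2.1) yields $1\le\kappa\varepsilon+2C\kappa3^{-\nu}$. This is false when $\nu$ is a sufficiently large absolute multiple of $\lambda$. For that $\nu$ we conclude that $\#(X\cap I)>k-r$. ∎

Call a set $X'\subset[-1,1]$ *$(\delta,\sigma,K)$-dense* if its points have mutual $\mu$-distance at least $\sigma$ and

$$\#(X'\cap I)\ge(1+\delta)\mu(I)-K\qquad\text{for every interval }I\subset[-1,1].$$

This property characterises stability.

**Theorem 3.** *The following hold for all $W>0$ and $0<\varepsilon<1$.*

1. *Given $\delta,\sigma,K>0$, there are $n_0,\kappa_0$, depending only on these three numbers, such that $\kappa(X)\le\kappa_0$ whenever $n\ge n_0$ and $X$ contains a $(\delta,\sigma,K)$-dense set.*
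2. *Given $\kappa\ge1$, there are $\delta,\sigma,K>0$, depending only on $\kappa$, such that $X$ contains a $(\delta,\sigma,K)$-dense set whenever $\kappa(X)\le\kappa$ and $\varepsilon\le1/(4\kappa)$.*

*Proof of part 1.* We may assume that $\delta\le1\le K$, that $n\ge1$, and that $X$ itself is dense. Let $f$ be normalised. It suffices to bound $\eta=\|f\|_X$ from below.

By Lemma 2 there is a point $x_*$, at $\mu$-distance at least $1/3$ from $\pm1$, with $|f(x_*)|\ge1/2$.

*Step 1: a Green potential.* Let $I=(\alpha,\gamma)\subset[-1,1]$ contain $x_*$, and let $D=(\mathbb C\setminus\mathbb R)\cup I$. With $\psi$ as in (4.1), the function $\xi=\sqrt{\psi/\psi(x_*)}$ maps $D$ conformally onto the right half-plane. The Green function of $D$ with pole $x_*$ is $g=\log|(\xi+1)/(\xi-1)|$. Put

$$P=\int_Ig\,d\mu,\qquad Q=\sum_{x\in X\cap I}g(x),\qquad\nu=\min\{\mu(\alpha,x_*),\mu(x_*,\gamma)\},$$

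and let $d=\min\{x_*-\alpha,\gamma-x_*\}$.

The set $I_\tau=\{t\in I:g(t)>\tau\}$ is the interval on which $|\log(\psi/\psi(x_*))|<2\log\coth(\tau/2)$. For $\tau\ge1$ it lies within distance $Cde^{-\tau}$ of $x_*$. Lemma 1 then gives $\mu(I_\tau)\le C\nu e^{-\tau/2}$. In particular $P\le C\mu(I)$.

Density implies $\#(X\cap I_\tau)-\mu(I_\tau)\ge\delta\mu(I_\tau)-\min\{K,2\mu(I_\tau)\}$. Integration over $\tau>0$ gives

$$Q-P\ge\delta P-CK\log(2+\nu).\tag{4.2}$$

*Step 2: choice of $I$.* We arrange that $Q-P\ge3$, with $\mu(I)$ bounded in terms of $\delta$ and $K$.

Suppose both sides of $x_*$ in $I$ have the same mass $\nu$. Then $P\ge c\nu$, because $g\ge c$ within distance $d/2$ of $x_*$. Fix $\nu_*=\nu_*(\delta,K)$ so large that (4.2) then gives $Q-P\ge3$ for $\nu=\nu_*$. This settles the case in which $x_*$ has $\mu$-distance at least $\nu_*$ from both endpoints.

Otherwise, by symmetry, $1/3\le\mu(x_*,1)<\nu_*$. Let $s_*=1-x_*$ and take $I=(1-4^{k+1}s_*,1)$. For $1\le j\le k$, consider the block

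$$4^{j-1}s_*\le1-t\le4^js_*.$$

On it $g\ge2\xi\ge2^{-j}$, and by Lemma 1 its mass is at least $c2^j$. Thus $P\ge ck$, while $\nu\le\nu_*$. By (4.2), a suitable $k=k(\delta,K)$ gives $Q-P\ge3$.

Lemma 1 also gives $s_*\le C(\nu_*/n)^{2/3}$. So $I\subset[-1,1]$ once $n\ge n_0(\delta,K)$, and then $\mu(I)\le C8^k\nu_*$.

*Step 3: a Schwarz lemma.* Let $g_D$ be the Green function of $D$. The function $U=u+\int_Ig_D(\cdot,t)\,d\mu(t)$ is harmonic in $D$, with $U\ge u\ge0$ and $U(x_*)=P$. With $\tilde U$ a harmonic conjugate, put $\Phi=fe^{-U-i\tilde U}$. By Lemma 2,

$$|\Phi|\le1\ \text{ in }D,\qquad|\Phi|\le\eta\ \text{ on }X\cap I,\qquad|\Phi(x_*)|\ge\tfrac12e^{-P}.$$

The set $X\cap I$ has at most $\mu(I)/\sigma+1$ points. By Lemma 1 they are at least $c(\sigma/\mu(I))^2|I|$ apart. The pseudohyperbolic distance in $D$ of $x,x'\in I$ is at least $\tanh(|x-x'|/|I|)$.

Let $B$ be the Blaschke product of $D$ with zeros $X\cap I$, and let $B_x$ omit the factor of $x$. It follows that

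$$\Psi=\sum_{x\in X\cap I}\Phi(x)\frac{B_x}{B_x(x)}$$

satisfies $|\Psi|\le C_1\eta$ with $C_1=C_1(\delta,\sigma,K)$. Since $\Phi-\Psi$ is divisible by $B$, and $|B(x_*)|=e^{-Q}$,

$$\tfrac12e^{-P}\le C_1\eta+(1+C_1\eta)e^{-P-3}.$$

As $P$ is bounded in terms of $\delta$ and $K$, this bounds $\eta$ from below. ∎

*Proof of part 2.* We use weak limits and Beurling's theorem [6]. It states that a uniformly separated set $Y\subset\mathbb R$ satisfies $\|f\|_{\mathbb R}\le C_Y\|f\|_Y$ for all $f\in B_\pi$, with some constant $C_Y$, if and only if

$$\lim_{t\to\infty}\ \inf_x\frac{\#(Y\cap(x,x+t))}t>1.$$

*Step 1: thinning.* Let $\sigma=1/(2\pi\kappa)$, and let $X'$ be a maximal subset of $X$ with mutual $\mu$-distances at least $\sigma$. For normalised $f$, Lemma 2 gives $\|f\|_X\le\|f\|_{X'}+\pi\sigma$. Hence $\kappa(X')\le2\kappa$. Since $2\kappa\varepsilon\le1/2$,

$$\|f\|\le4\kappa\big(\|f\|_{X'}+\varepsilon\|f\|_{\mathbb R\setminus[-1,1]}\big),\qquad f\in B_W.\tag{4.3}$$

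*Step 2: a local surplus.* We claim that there is $R=R(\kappa)\ge1$ with the following property. For every $x$ at $\mu$-distance at least $R$ from $\pm1$, there is $y\in(x,1]$ with

$$\mu(x,y)\le R,\qquad\#(X'\cap(x,y))\ge\mu(x,y)+1.\tag{4.4}$$

Placing such intervals end to end gives $\#(X'\cap I)\ge(1+1/R)(\mu(I)-3R)$ for every $I$. So the claim proves part 2, with $\delta=1/R$ and $K=6R$.

*Step 3: proof of the claim.* Suppose there are counterexamples $(W,\varepsilon,X',x)$ with $R\to\infty$. Then $n\to\infty$, so rounding changes $\mu$ by a factor tending to 1. Introduce the variable $v=\rho(x)(z-x)$.

By (3.3), $\rho(x)(1-|x|)\to\infty$, so all branch points of $\varphi'$ recede to infinity. Hence $\mu$ tends locally to Lebesgue measure, and $u\to\pi|\operatorname{Im}v|$ locally uniformly.

Along a subsequence, $X'$ converges locally to a separated set $Y$, and the zeros of $G$ converge to a lattice $\theta+\mathbb Z$. The failure of (4.4) implies

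$$\#(Y\cap(0,t))\le t+1,\qquad t>0.\tag{4.5}$$

By Lemma 3 and the theorems of Montel and Liouville, a further subsequence of the functions $G$ converges to a nonzero multiple of $\sin\pi(v-\theta)$. Consider the zero $\zeta$ that tends to $\theta+k$. The function $G(z)/(G'(\zeta)(z-\zeta))$ converges locally uniformly to

$$\frac{\sin\pi(v-\theta-k)}{\pi(v-\theta-k)},$$

and on the real line it is bounded by $Ce^u/(1+|v-\theta-k|)$.

Apply (4.3) to a fixed finite combination of these functions. The last term tends to zero and the tails are uniformly small. In the limit,

$$\|f\|_{\mathbb R}\le4\kappa\|f\|_Y$$

for every finite sinc series $f$ on $\theta+\mathbb Z$. By the sampling theorem this extends to $B_\pi\cap L^2(\mathbb R)$.

Such functions vanish at infinity. By the Hahn–Banach theorem, for each real $v$ there are weights with $\sum|c_y|\le4\kappa$ and $f(v)=\sum_{y\in Y}c_yf(y)$ on $B_\pi\cap L^2$. For general $f\in B_\pi$, apply this identity to $f((1-h)z)\sin(\pi hz)/(\pi hz)$ and let $h\downarrow0$. Dominated convergence shows that it holds for $f$.

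So $Y$ satisfies the inequality in Beurling's theorem. This contradicts (4.5). ∎

## 5. Equispaced data

Let $X_m=\{l/m:|l|\le m\}$ and $W=\pi bm$, with $0<b<1$. The grid then has $2/b$ points per wavelength.

### 5.1. The number of additional samples

**Theorem 4.** *Fix $0<b<1$ and put $r(b)=\frac4{\pi^2}\operatorname{artanh}b$.*

1. *Let $L\to\infty$ and $m/L\to\infty$. If sets $E\subset[-1,1]$ satisfy $\kappa(X_m\cup E)\le\varepsilon^{-o(1)}$, then $\#E\ge(r(b)-o(1))L$.*
2. *For every $\delta>0$ there is $C_0=C_0(b,\delta)$ with the following property. Whenever $L\ge1$ and $m\ge C_0L$, some $E\subset[-1,1]$ with $\#E\le(r(b)+\delta)L$ has $\kappa(X_m\cup E)\le C_0$.*

*Proof.* Put $y=m(1-|t|)$ and $A=m(a-1)$. On $(-1,1)$,

$$b\sqrt{1+A/y}\le\rho(t)/m\le b\sqrt a\,\sqrt{1+A/y}.$$

By (3.1), as $L/m\to0$ we have $a\to1$ and $A=(1+o(1))\,2L/(\pi^2b)$.

For $0<\beta<1$, the function $\beta\sqrt{1+A/y}-1$ is positive exactly for $y<y_\beta=A\beta^2/(1-\beta^2)$. Direct integration gives

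$$\int_0^{y_\beta}\big(\beta\sqrt{1+A/y}-1\big)\,dy=\beta A\operatorname{artanh}\beta.\tag{5.1}$$

(1) Let $I$ be either of the two end intervals on which $y\le y_b$. Then $\mu(I)=O(L)$, and (5.1) gives

$$\mu(I)-\#(X_m\cap I)\ge bA\operatorname{artanh}b-1=\big(\tfrac12r(b)-o(1)\big)L.$$

The error term in Theorem 2 is $o(L)$. Adding the contributions of the two intervals proves the claim.

(2) Choose $0<\delta'\le1$ with $(1+\delta')b<1$. On $[-1,1]$ consider the measure

$$d\mu_+=\big((1+\delta')\rho-m\big)_+dt.$$

Apply (5.1) with $\beta=(1+\delta')b\sqrt a$. If $\delta'$ and $L/m$ are small enough in terms of $b$ and $\delta$, the mass of $\mu_+$ is at most $(r(b)+\delta)L$.

Let $E$ contain, for each positive integer up to this mass, one point where $\mu_+[-1,t]$ equals that integer. Then every interval $I\subset[-1,1]$ satisfies

$$\#(X_m\cap I)+\#(E\cap I)\ge m|I|+\mu_+(I)-2\ge(1+\delta')\mu(I)-2.$$

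Grid points are at $\mu$-distance at least $b$ from each other, and points of $E$ at $\mu$-distance at least $1/2$. Move each point of $E$ by $\mu$-distance at most $b/8$, so that it is at $\mu$-distance at least $b/8$ from the grid. This changes the count in any interval by at most 2.

The union is now $(\delta',b/8,4)$-dense. Since $n\ge2bm$, Theorem 3 applies. ∎

Taking $E$ empty in part 1 shows that there is $c(b)>0$ with

$$\kappa(X_m)\ge\varepsilon^{-c(b)}$$

whenever $L$ and $m/L$ are large enough. By §2.1 this bound applies to every method satisfying (2.2). In particular, no rule for varying $T$ with $m$ gives equispaced Fourier extensions a fixed resolution constant together with a uniform-norm condition number independent of the tolerance.

### 5.2. Fourier extensions of vanishing length

The additional samples remove this obstruction. Put $b_1=(1+2b)/3$, and let

$$\mathcal G=\operatorname{span}\{e^{i\pi kx/T}:|k|\le b_1Tm\}.$$

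For vectors on $X$ write $\|e\|_{2,X}^2=m^{-1}\sum_{x\in X}|e(x)|^2$.

**Theorem 5.** *For every $0<b<1$ there is $C_b$ with the following property. Let $L\ge1$, $m\ge C_bL$ and $1+C_bL/m\le T\le2$. There is a set $X=X_m\cup E\subset[-1,1]$, with $\#E\le C_bL$, such that for all $f\in B_{\pi bm}$ and all data $y=f|_X+e$:*

1. *A minimiser $g\in\mathcal G$ of $\|g-y\|_X+\varepsilon\|g\|_{\mathbb R}$ satisfies*
$$\|f-g\|\le C_b\big(\|e\|_X+\varepsilon\|f\|_{\mathbb R}\big).$$
2. *The minimiser $g\in\mathcal G$ of $\|g-y\|_{2,X}^2+\varepsilon^2\|g\|_{L^2(-T,T)}^2$ satisfies*
$$\|f-g\|_{L^2(-1,1)}\le C_b\big(\|e\|_{2,X}+\varepsilon\|f\|_{\mathbb R}\big).$$

*Proof.* Constants in this proof depend on $b$. Let $b_2=(2+b)/3$ and $\Delta=\pi(1-b)m/3$. Take $X$ from part 2 of Theorem 4 for the bandwidth $\pi b_2m$.

*A bounded extension.* Let $p=\lceil L\rceil+1$. Let $\vartheta$ be the probability density proportional to $(\sin v/v)^{2p}$, where $v=\Delta x/(2p)$. It has exponential type $\Delta$.

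The integral of $(\sin v/v)^{2p}$ over $\mathbb R$ is at least $4/(3\sqrt p)$. Its integral over $|v|>\exp(1)$ is at most $2\exp(1-2p)/(2p-1)$. So for $C_b$ large, $\vartheta$ has mass at most $\varepsilon$ outside $[-(T-1),T-1]$.

The function $\chi=1_{[-T,T]}*\vartheta$ is nonnegative, its translates by $2T\mathbb Z$ sum to 1, and $\chi\ge1-\varepsilon$ on $[-1,1]$. Put

$$g_0(x)=\sum_{j\in\mathbb Z}(f\chi)(x+2Tj).$$

Since $f\chi$ is integrable and of type at most $\pi b_1m$, we have $g_0\in\mathcal G$. Moreover,

$$\|g_0\|_{\mathbb R}\le\|f\|_{\mathbb R},\qquad\|f-g_0\|\le2\varepsilon\|f\|_{\mathbb R}.\tag{5.2}$$

Part 1 follows by comparing the objective at $g$ and at $g_0$, and applying (2.1) to $g-g_0$.

*A least squares inequality.* Let $h\in\mathcal G$. For $|l|\le m$ put

$$\chi_l(x)=\frac{\sin\Delta(x-l/m)}{\Delta(x-l/m)}.$$

Then $h\chi_l\in B_{\pi b_2m}$, and $\chi_l\ge1/2$ within distance $1/(2m)$ of $l/m$. Nikolskii's inequality gives $\|h\chi_l\|_{\mathbb R}^2\le m\int_{\mathbb R}|h\chi_l|^2$. By (2.1), for $t\in[-1,1]$ with $|t-l/m|\le1/(2m)$,

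$$|h(t)|^2\le C\sum_{x\in X}|h\chi_l|^2(x)+C\varepsilon^2m\int_{\mathbb R}|h\chi_l|^2 .$$

The points $l/m+2Tj$ are $1/m$-separated, so $\sum_{l,j}\chi_l(x+2Tj)^2\le C$. Integrating over $t$, summing over $l$ and using periodicity gives

$$\|h\|_{L^2(-1,1)}\le C\big(\|h\|_{2,X}+\varepsilon\|h\|_{L^2(-T,T)}\big).\tag{5.3}$$

By (5.2) and $\#X\le Cm$, the objective of part 2 is at most $C(\|e\|_{2,X}+\varepsilon\|f\|_{\mathbb R})^2$ at $g_0$, and hence at $g$. Apply (5.3) to $h=g-g_0$ and use (5.2) once more. ∎

For fixed $\varepsilon$ and $m\to\infty$ we may let $T\to1$. The number of samples per wavelength then tends to $2/b$, and there are eventually fewer modes than samples. Every resolution constant above 2 is therefore attained, with a stability constant independent of both $m$ and $\varepsilon$.

**Remark 2.** The additional samples preserve the structure used by the implicit projection method of [17] and its generalisation in [9]. If $2Tm$ is an integer, the collocation matrix $\tilde A$ consists of a block $A$ of the unitary DFT matrix and $O(L)$ further rows. Let $Z$ be $A$ padded with zero rows. Then $\tilde A-\tilde AZ^*\tilde A$ is $A-AA^*A$ with $O(L)$ rows appended. Its numerical rank thus exceeds that of the equispaced problem, which is governed by the plunge region [8, 17], by $O(L)$ only. Exact minimisation is not needed either: by (5.3), any solution with a small residual and moderate coefficients is accurate on $[-1,1]$.
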